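\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\proj}{\mathcal{P}}

\begin{document}
\title{Distributed Learning in Stochastic Non-cooperative Games\\ without Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players who learn a Nash equilibrium from noisy values of their own costs send no messages, but their actions still inform their rivals. We determine when the equilibrium can be learned so that nothing else is passed on. A group of players is $\delta$-concealed if any change of its costs that preserves the equilibrium changes the law of the other players' entire infinite history by at most $\delta$ in total variation. We consider smooth, strongly monotone games with independent, non-degenerate noise of unknown law. A family of groups can be concealed for every $\delta>0$ if it is a bramble of the interaction graph, that is, if each group is connected and any two groups intersect or are adjacent. For every other family, no learning rule can guarantee $\delta<1/2$. In particular, when all players affect one another, a single rule conceals every group at once. Its mean squared error after $T$ plays is $T^{-2/3}$ up to a logarithmic factor, the minimax order for a single decision maker. The noise is essential: with exact cost values, concealment is impossible already for two players.
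\end{abstract}

\section{Introduction}\label{sec:intro}
In a stochastic non-cooperative game with black-box costs, each player observes only a noisy value of its own cost. Strongly monotone games can be learned from this feedback~\cite{bravo,drus}. Li, Sheng, Peng and Wang~\cite{li} combine simultaneous perturbation~\cite{spall} with mirror descent. For three times differentiable costs, their bound on the mean squared error is $O(T^{-1/2})$ after $T$ plays. They describe this as learning without information exchange, because their algorithm uses neither a center nor a communication network.

However, information can flow without messages. The first gradient step of a firm already depends on its marginal cost away from the equilibrium, and its rivals feel that step through their own costs. Some flow is unavoidable, since the equilibrium depends on everybody's costs and is eventually played. The question of this paper is whether the players can reach the equilibrium while learning \emph{nothing else} about one another.

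Privacy in equilibrium seeking has mostly been studied for algorithms that send messages. Noise added to the messages gives differential privacy, either at the price of a residual error~\cite{ye} or under conditions on how adjacent games may differ~\cite{wang}. Information-theoretic guarantees over message networks have been studied for linear equations~\cite{gade} and for nonlinear aggregation~\cite{yu}. We ask for exact convergence with no messages and no computational assumptions. We also ask that \emph{arbitrary} changes of the costs be undetectable over an infinite horizon, provided that they preserve the equilibrium. We know of no earlier learning rule with this property.

Our starting point is the pair of opposite perturbations used in~\cite{li}. Whatever the noise law is, the order of the two plays reaches a rival through a binary symmetric channel. Signalling through payoffs is a known device~\cite{boursier}. Cryptographers have shown that a noisy channel yields oblivious transfer~\cite{ck}, even if a curious receiver hears better than an honest one~\cite{kms,cdlr}, and that oblivious transfer yields secure computation~\cite{gmw}. Networks with few oblivious-transfer links are studied in~\cite{hik,krs}, and the masking of approximation errors by noise in~\cite{fimnsw}. We build on these ideas. In a game, however, the channel is unknown, is overheard by third parties, and is itself part of the secret. Moreover, the players do not know their own costs, and they can find them out only by experiments that their rivals feel.

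The paper has three main results.
\begin{itemize}
\item For every bramble of the interaction graph and every $\delta>0$, we construct a payoff-based rule that $\delta$-conceals all groups of the bramble. It converges almost surely, with mean squared error $O(T^{-2/3}\log^{12}T)$ (Theorem~\ref{thm:main}).
\item No other family of groups can be concealed with $\delta<1/2$, however slowly the players learn (Theorem~\ref{thm:converse}). Thus all coalitions of at most $k$ players can be kept ignorant exactly when none of them disconnects the graph (Corollary~\ref{cor}).
\item The first result fails for noiseless feedback (Proposition~\ref{prop:noiseless}).
\end{itemize}

Section~\ref{sec:PF} states the model. Section~\ref{sec:SL} constructs and analyzes the rule. Section~\ref{sec:IR} proves the impossibility results, and Section~\ref{sec:con} discusses limitations.

\section{Problem Formulation}\label{sec:PF}
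This section defines concealment and specifies the class of games.

\subsection{Problem Statement}
The players are $\N=\{1,\dots,N\}$, with $N\ge2$. Player $i$ has a strategy set $X_i\subset\mathbb{R}^{m_i}$, $m_i\geq1$. Put $X=\prod_iX_i$ and $d=\sum_im_i$. At play $t=1,2,\dots$, player $i$ chooses $x_i(t)\in X_i$ and observes only a real number $F_i(x(t);\xi_i(t))$. We write $P_i(x)$ for the law of $F_i(x;\xi_i)$ and $f_i(x)$ for its mean, which player $i$ wants to minimize. For $A\subset\N$, let $P_A=(P_i)_{i\in A}$.

The \emph{interaction graph} $\Gamma$ is a connected undirected graph on $\N$ such that $P_i(x)$ depends only on the actions of $i$ and of its neighbors. It records who affects whom and carries no messages.

A \emph{rule} specifies $x_i(t)$ as a measurable function of the private random numbers and earlier observations of player $i$. This function may depend on $i$, $t$, $X$, $\Gamma$ and the constants in the assumptions below, but not otherwise on the game. Different players have independent random numbers. The \emph{view} of $A\subset\N$ consists of all random numbers, actions and observations of its members. Distances between laws are always total variation distances.

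\begin{definition}
A rule \emph{learns} a class of games if, in each of them, $T^{-1}\sum_{t\le T}\E\|x(t)-x^*\|\to0$, where $x^*$ is the Nash equilibrium (NE). A \emph{group} is a nonempty set $H\subset\N$. The rule \emph{$\delta$-conceals} $H$ if, for any two games of the class with the same NE and the same $P_{\N\setminus H}$, the laws of the infinite view of $\N\setminus H$ are within distance $\delta$.
\end{definition}

\begin{definition}[see \cite{st}]
A family $\B$ of groups is a \emph{bramble} if each group induces a connected subgraph of $\Gamma$, and any two groups intersect or are joined by an edge.
\end{definition}

\begin{remark}
The players outside $H$ follow the rule. They may pool their records, know their own laws and the NE exactly, and use unlimited computation. Concealment says that they still cannot distinguish two candidates for $P_H$ with advantage greater than $\delta$.
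\end{remark}

\subsection{Assumptions}
Let $\phi=(\phi_i)_{i\in\N}$ with $\phi_i=\nabla_{x_i}f_i$. Vector norms are Euclidean, and $\proj_X$ is the projection onto $X$.

\begin{assumption}\label{A1}
(a) Each $X_i$ is compact and convex, and contains the ball of radius $r>0$ about $0$.\\
(b) Each $f_i$ is $C^3$ with derivatives of orders one to three bounded by $L$, and $\mathrm{Var}[F_i(x;\xi_i)]\le L^2$.\\
(c) There is $\beta>0$ with $(\phi(x)-\phi(x'))^\top(x-x')\ge\beta\|x-x'\|^2$ for all $x,x'\in X$.
\end{assumption}

These are the assumptions of~\cite{li} with the constants named. The ball in (a) is obtained by passing to the affine hull and translating. The NE is unique and is characterized by $x^*=\proj_X(x^*-\phi(x^*))$~\cite{fp}.

\begin{assumption}\label{A2}
There are $\alpha\in(0,1)$ and $\lambda>0$ such that the following hold.\\
(a) The variables $\xi_i(t)$ are independent across players and plays, and independent of the players' random numbers.\\
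(b) The distance between $P_i(x)$ and $P_i(x')$ is at most $1-\alpha$ whenever $\|x-x'\|\le\alpha$.\\
(c) For each ordered pair $(i,j)$ of neighbors, there are $x,x'\in X$ with $x_{-i}=x'_{-i}$ and $|f_j(x)-f_j(x')|\ge\lambda$.
\end{assumption}

Part (b) says that noise is present. It may be bounded or heavy-tailed, and it may depend on the actions. Part (c) says that neighbors do affect each other, at profiles that need not be known.

Let $\mathcal G$ be the class of games that satisfy both assumptions with given $X,\Gamma,L,\beta,\alpha,\lambda$. Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on these data unless we say otherwise.

\begin{example}
In a Cournot game with $m\ge2$ markets, let $X_i$ be the unit simplex and let
\[
F_i=\sum_{k=1}^m\Big(c_{i,k}+\eta_{i,k}-a_k+b_k\sum_{l}x_{l,k}\Big)x_{i,k},
\]
where $b_k>0$ and the cost shocks $\eta_{i,k}$ are independent and uniform on intervals. This is the numerical example of~\cite{li} without the common demand shock. Both assumptions hold, with $\Gamma$ complete. For Assumption~\ref{A2}(b), note that some $x_{i,k}$ is at least $1/m$.
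\end{example}

\section{Stochastic Learning}\label{sec:SL}
We first turn perturbations into correlated secret bits. We then use these bits to compute jointly, and finally use the computation to locate the NE. Arithmetic on bits is modulo two.

\subsection{Paired Perturbation}
The first lemma builds a channel whose quality is the same in all games. Without this normalization, the error rate of a player would disclose something about its cost.

\begin{lemma}\label{lem:links}
There are constants $\gamma\in(0,1/2]$ and $\alpha_0>0$ with the following property. Let $0<\eta\leq1/2$. Any fixed schedule of $S$ transmissions and announcements can be carried out in a fixed number of plays, polynomial in $S/\eta$, so that the joint law of all views and results is within $\eta$ of an \emph{ideal execution}. In the ideal execution, the players first collect independent calibration data, whose law for player $l$ depends only on $P_l$. Afterwards, conditionally on the past:
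\begin{enumerate}
\item[(a)] In a \emph{transmission} of a sign $\Delta$ from $i$ to a neighbor $j$, player $j$ obtains a sign $\widehat\Delta$. The product $\Delta\widehat\Delta$ has mean $\gamma$ and is independent of $\Delta$ and of what the players other than $j$ see.
\item[(b)] Each transmission is \emph{erased} with probability $\alpha_0$, independently of $\Delta$. Given erasure, what the players other than $i$ see is independent of $\Delta$. Erasures need not be observable.
\item[(c)] In an \emph{announcement}, a bit held by one player becomes known to all.
\item[(d)] The law of what a set $A$ sees during either operation is determined by the sign or bit sent, the calibration data of $A$, and $P_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix neighbors $(i,j)$. Call $(z,z')\in X^2$ a probe if $z_{-i}=z'_{-i}$ and $\|z-z'\|\le\alpha$. Subdividing the segment in Assumption~\ref{A2}(c) gives a probe on which $f_j$ changes by at least a constant. The probes form a compact set and $f_j$ is $L$-Lipschitz. Hence there are a finite list $\mathcal L$ of probes and $\lambda'>0$, independent of the game, such that some listed probe has $|f_j(z)-f_j(z')|\ge\lambda'$.

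To send $\Delta$, the players go through the list. For each probe they play $z$ and then $z'$ if $\Delta=1$, and the reverse if $\Delta=-1$. Only player $i$ needs to know $\Delta$. Let $D_p$ be the first minus the second observation of $j$ on probe $p$. Then $\E D_p^2\le C$. Truncating $D_p$ to $[-b,b]$, with $b=2C/\lambda'$, changes its mean by at most $\lambda'/2$. Player $j$ draws a sign $\sigma_p$ whose conditional mean is the truncated value divided by $b$.

Reversing the order of the plays replaces $D_p$ by $-D_p$ in law. Thus $\Delta\sigma_p$ is independent of $\Delta$ and, by Assumption~\ref{A2}(a), of the other players' observations. Its mean $\gamma_p$ satisfies $\max_p|\gamma_p|\ge\lambda'/(2b)$. Choose $\gamma\leq1/2$ so that this lower bound is at least $2\gamma$ for all pairs of neighbors.

For calibration, $\Delta=1$ is sent repeatedly. Put $\tau=\gamma\eta/(4S)$. By Hoeffding's inequality, polynomially many repetitions give all receivers estimates with $|\widehat\gamma_p-\gamma_p|\le\tau$ for all $p$, except with probability $\eta/4$. Player $j$ privately selects a probe $p$ that maximizes $|\widehat\gamma_p|$. It defines $\widehat\Delta$ as $\sigma_p$ times an independent sign of mean $\gamma/\widehat\gamma_p$, or of mean $0$ if $|\widehat\gamma_p|<\gamma$. If calibration succeeds, then
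\[
|\gamma_p|\ge\gamma,\qquad|\widehat\gamma_p|\ge\gamma,\qquad|\gamma/\widehat\gamma_p-\gamma/\gamma_p|\le\tau/\gamma .
\]
In the ideal execution, a selected probe with $|\gamma_p|<\gamma$ is replaced by the best probe, and the multiplier has mean exactly $\gamma/\gamma_p$. This gives (a).

By Assumption~\ref{A2}(b), $P_l(z)$ and $P_l(z')$ have a common component of mass $\alpha$. So the two laws, for $\Delta=\pm1$, of all observations outside $i$ have a common component of mass at least $\alpha^{2N|\mathcal L|}$. Let $\alpha_0$ be the least of these numbers over all pairs of neighbors. Erasure is the event of drawing from a common component of mass $\alpha_0$. This gives (b).

An announced bit is relayed along a spanning tree of $\Gamma$. On each edge it is sent $O(\log(S/\eta))$ times and decoded by majority. After successful calibration, all announcements are correct except with probability $\eta/4$. In the ideal execution every player uses the correct bit. This gives (c), and (d) holds by construction. The two executions can be coupled to agree except with probability $\eta/4+S\tau/\gamma+\eta/4\le\eta$.
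\end{proof}

In an ideal execution we always condition on the calibration data. Given the announced bits, observations made during announcements are independent of everything else, so we omit them from calculations. We call a bit \emph{$\eta$-hidden} from a random element $V$ if their joint law is within $\eta$ of the law of $V$ and an independent uniform bit.

The next lemma is a form of oblivious transfer. For binary symmetric channels with a better-informed curious receiver, its feasibility is due to Cascudo et al.~\cite{cdlr}. We give a direct construction for the present setting. It uses post-selection, as in~\cite{maurer93}, and the usual amplification by parities~\cite{dks}.

\begin{lemma}\label{lem:ot}
Let $i,j$ be neighbors and $0<\eta\leq1/2$. There is a protocol, called a \emph{transfer}, with $\exp(O(\log^2(1/\eta)))$ operations, whose ideal execution gives bits $(u,\rho)$ to $i$ and bits $(v,\rho')$ to $j$ such that:
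\begin{enumerate}
\item[(a)] $\rho+\rho'=uv$ except with probability $\eta$;
\item[(b)] $v$ is $0$-hidden from the view of $\N\setminus\{j\}$;
\item[(c)] $u$ is $\eta$-hidden from the view of $\N\setminus\{i\}$;
\item[(d)] $\rho+uv$ is $2\eta$-hidden from the pair formed by $v$ and the view of $\N\setminus\{i,j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\lceil C\log(1/\eta)\rceil$ with $C$ large, and let $n=w^2$. A trial has three steps.
\begin{enumerate}
\item Player $i$ transmits independent uniform strings $\Delta^0,\Delta^1\in\{\pm1\}^n$.
\item Player $j$ draws uniform bits $\theta$ and $k$. It sets $M^\theta=(-1)^k\widehat\Delta^\theta$, draws $M^{1-\theta}$ uniformly from $\{\pm1\}^n$, and announces $(M^0,M^1)$.
\item Player $i$ announces whether $|\langle M^0,\Delta^0\rangle|=|\langle M^1,\Delta^1\rangle|=w$. If so, the trial is accepted, and $i$ defines bits $k_0,k_1$ by $\langle M^b,\Delta^b\rangle=(-1)^{k_b}w$.
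\end{enumerate}
Since $n\equiv w\pmod2$ and $\gamma\le1/2$, a trial is accepted with probability at least $4^{-n}2^{-n}$. The players make $\lceil2w8^n/\eta\rceil$ trials. By Markov's inequality for the waiting time, at least $w$ are accepted, except with probability $\eta/2$. In the exceptional case both players output fresh uniform bits. Otherwise, index the first $w$ accepted trials by $l$. Player $j$ draws a uniform bit $v$ and announces each $v+\theta^l$. The outputs are $v$ and
\[
u=\sum_l(k^l_0+k^l_1),\qquad\rho=\sum_lk^l_{v+\theta^l},\qquad\rho'=\sum_lk^l .
\]

(a) In an accepted trial, $k_\theta\ne k$ exactly when $\langle\widehat\Delta^\theta,\Delta^\theta\rangle=-w$. We have
\[
\frac{\Prob(\langle\widehat\Delta^\theta,\Delta^\theta\rangle=-w)}{\Prob(\langle\widehat\Delta^\theta,\Delta^\theta\rangle=w)}=\Big(\frac{1-\gamma}{1+\gamma}\Big)^w\le \exp(-2\gamma w).
\]
So $k^l=k^l_{\theta^l}$ for all $l$, except with probability $w\exp(-2\gamma w)\le\eta/2$. Now sum the identity $k_\theta=k_{v+\theta}+v(k_0+k_1)$ over the trials.

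(b) Condition on $\theta$, on the transmitted strings, and on the observations made outside $j$ during their transmission. The probability of announcing $(M^0,M^1)$ is
\[
2^{-n-1}\big[\Prob(\widehat\Delta^\theta=M^\theta\mid\Delta^\theta)+\Prob(\widehat\Delta^\theta=-M^\theta\mid\Delta^\theta)\big].
\]
This depends only on $|\langle M^\theta,\Delta^\theta\rangle|$. In an accepted trial it is therefore the same for both values of $\theta$. Hence the $\theta^l$ are independent and uniform given what the players outside $j$ have seen in the trials. The bits $v+\theta^l$ then disclose nothing about $v$.

(c) Consider one trial. Enlarge the view outside $i$ by $\Delta^\theta$, by the set $E$ of erased positions of $\Delta^{1-\theta}$, and by the entries of $\Delta^{1-\theta}$ outside $E$. Write
\[
\langle M^{1-\theta},\Delta^{1-\theta}\rangle=Z+Z',
\]
where $Z'$ is the sum over $E$. Before step 3, the enlarged view determines $Z$, and conditionally on it $Z'$ is a sum of $|E|$ independent uniform signs. Given $E$, the variable $Z$ is a sum of $n-|E|$ such signs. The triple $(E,Z,Z')$ is independent of the acceptance condition for the string $\theta$.

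Put $p_\pm=\Prob(Z'=\pm w-Z\mid E,Z)$. Given acceptance, the mean absolute value of the conditional expectation of $(-1)^{k_{1-\theta}}$, given the enlarged view, equals
\begin{equation}\label{eq:bias}
\frac{\E|p_+-p_-|}{\E(p_++p_-)}=1-\frac{2\,\E\min(p_+,p_-)}{\E(p_++p_-)} .
\end{equation}
The denominator is $\Prob(|Z+Z'|=w)\le2/\sqrt n=2/w$. For large $w$, Chebyshev's inequality shows that $|E|\ge\alpha_0n/2$ and $|Z|\le2w$ with probability at least $1/2$. On this event, the numbers $\pm w-Z$ have the parity of $|E|$ and absolute value at most $3\sqrt{2|E|/\alpha_0}$. The de Moivre--Laplace local limit theorem then gives $p_\pm\ge c/w$. So \eqref{eq:bias} is at most $1-c/2$.

The enlarged view determines $k_\theta$, so the same bound holds for $k_0+k_1$. Given which trials are accepted, the trials are independent, and the conditional expectations multiply. The bit $v$ is independent of the trials. Thus $u$ is $(1-c/2)^w$-hidden, and $(1-c/2)^w\le\eta$.

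(d) Let $V$ be the view of $\N\setminus\{i,j\}$. By (b), $v$ is uniform and independent of $(V,u,\rho)$. So $(V,v,\rho+uv)$ has the same law as $(V,v+1,\rho+uv+u)$. By (a), the last entry equals $\rho'+u$ except with probability $\eta$. The triple $(V,v,\rho')$ is part of the view outside $i$, so (c) completes the proof.
\end{proof}

By (a) and (d), a transfer followed by the announcement of $v$ gives two neighbors a common secret bit. We call it a \emph{key}.

\subsection{Joint Computation}
We now let each group of a bramble act as one party in the protocol of~\cite{gmw}, with precomputed randomness as in~\cite{beaver}. Giving one share to a whole set of players is an idea used in~\cite{maurer06}; see also the committees of~\cite{hik}.

\begin{theorem}\label{thm:mpc}
Let $\B$ be a bramble and $0<\eta\leq1/2$. Consider a Boolean circuit with at most $S$ inputs, gates and outputs, each input being held by one player. There is a payoff-based procedure of fixed length $\exp(O(\log^2(S/\eta)))$ with the following property. For every $H\in\B\cup\{\N\}$ and all inputs, the joint law of the players' results and the view of $A=\N\setminus H$ is within $\eta$ of a law under which
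\begin{enumerate}
\item[(a)] every player obtains the output of the circuit, and
\item[(b)] the law of the view of $A$ depends only on $P_A$, the inputs of $A$, and the output.
\end{enumerate}
\end{theorem}

\begin{proof}
Add $\N$ to $\B$. The family remains a bramble, and now every player lies in a group.

\emph{The procedure.} Since a group $G$ is connected, a member can pass a bit to all of $G$ along a spanning tree of $G$. On each edge, the sum of the bit and a fresh key is announced.

For each AND gate and each ordered pair $(G,G')$ of distinct groups, we give bits $(u,\rho)$ to $G$ and $(v,\rho')$ to $G'$ with $\rho+\rho'=uv$. If the groups intersect, a common member draws $u,v,\rho$ uniformly. Otherwise an edge joins the groups, and its endpoints make a transfer. Each half is then passed to its group. We call $u$ the pad of $G$ and $v$ the pad of $G'$. All keys and pads are generated before the inputs are used.

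The value $a$ of each wire is represented as $a=\sum_{G\in\B}a_G$, where the members of $G$ know $a_G$. A player splits each of its inputs into uniformly random shares, one for each group that contains it, and passes them to those groups. The other groups take the share $0$. Sums and negations are computed on the shares. For a product $ab=\sum_{G,G'}a_Gb_{G'}$, each diagonal term is known to its group. For $G\ne G'$, a member of $G$ announces $a_G+u$ and a member of $G'$ announces $b_{G'}+v$. Then
\[
a_Gb_{G'}=\big[a_G(b_{G'}+v)+\rho\big]+\big[(a_G+u)v+\rho'\big],
\]
where $G$ knows the first bracket and $G'$ knows the second. This yields shares of $ab$. Finally, all shares of the output wires are announced.

The procedure uses $O(S)$ transfers. We run each with error parameter $c\eta/S$ and apply Lemma~\ref{lem:links} with error $\eta/2$. This gives the stated length. It remains to study the ideal execution.

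\emph{The view.} Fix $H$. Extend the view of $A$ by all announcements, by all bits held on behalf of groups other than $H$, and by the keys used to pass those bits. By Lemma~\ref{lem:links}(a) and (d), the law of this extended view before the inputs are used depends only on $P_A$.

A key used on behalf of $H$ has both endpoints in $H$, so Lemma~\ref{lem:ot}(d) applies to it. A pad of $H$ that comes from a transfer is covered by Lemma~\ref{lem:ot}(b) or (c). A pad of $H$ drawn by a common member is independent of the half given to the other group. Distinct transfers are independent. Hence, after changing the law by at most $\eta/2$, we may assume the following. All keys agree and all relations $\rho+\rho'=uv$ hold. The keys and pads of $H$ are independent uniform bits, and are independent of the extended view of their generation. In particular, (a) holds.

Every announcement that passes a bit within $H$ is masked by a fresh key, so it is uniform and independent of all earlier data. For an input of a member of $H$, the shares given to the other groups that contain this member are independent and uniform. The share $a_H$ of any wire equals its value plus the other shares. For fixed inputs it is thus a function of the extended view so far, and its sum with a fresh pad is a new uniform bit. Finally, the share of $H$ in an output wire is determined by the output and the other shares.

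The extended view can therefore be generated as follows. Sample its initial part using $P_A$. Execute the steps of the other groups, with uniform bits for the input shares that they receive from members of $H$. Use uniform bits for the masked announcements of $H$, and compute the final announcements of $H$ from the output. This proves (b).
\end{proof}

\subsection{Concealed Distributed Learning Algorithm}
Joint computation of gradient steps would not suffice, because the iterates must be played and they depend on the costs. We instead arrange that every iterate is, up to a small statistical error, the NE plus noise of a known law. We begin with a standard extrapolated difference estimate that uses feasible plays only. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

\begin{lemma}\label{lem:grad}
Suppose that each player knows its own block of $p\in X$. Let $0<\varepsilon\le1/4$ and $0<\zeta<1$. In a fixed number $O(\varepsilon^{-3}\zeta^{-1})$ of plays, each player $i$ obtains an estimate $\widehat\phi_i(p)$ such that $\|\widehat\phi(p)-\phi(p)\|\le C\varepsilon$ with probability at least $1-\zeta$. The actions of player $i$ depend only on $p_i$, $\varepsilon$ and $\zeta$.
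\end{lemma}

\begin{proof}
For a coordinate $k$ of player $i$ and $0\le h\le1$, put
\[
\psi(h)=f_i((1-h)p+hr\mathbf e_k)-f_i((1-h)p).
\]
Both profiles lie in $X$. We have $\psi(0)=0$, $\psi'(0)=r\partial_kf_i(p)$ and $|\psi'''|\le C$. With $h=\sqrt\varepsilon$, Taylor's formula gives
\[
\frac{4\psi(h)-\psi(2h)}{2hr}=\partial_kf_i(p)+O(\varepsilon).
\]
Play each of the $2(d+1)$ profiles involved $\ell=\lceil\varepsilon^{-3}\zeta^{-1}\rceil$ times, and replace the costs by sample means. The total variance is at most $C/(\ell h^2)\le C\varepsilon^2\zeta$. Chebyshev's inequality gives the claim.
\end{proof}

A \emph{run} has $K$ stages and a parameter $\kappa\le1/2$ that is a power of $1/2$. It starts from $x^0=0$. Stage $n$ uses a noise level $s_n$ and a finer accuracy $\varepsilon_n$, given by
\[
s_n=\kappa2^{-n},\qquad\varepsilon_n=\kappa s_n .
\]
Note that $s_n^2\le\varepsilon_n$. Player $i$ knows only its own block of $x^{n-1}$. The stage has four steps.

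\emph{Estimation.} The players form estimates $g(y)$ for all $y$ in a fixed set $Y_n$ of displacements. The set $Y_1$ consists of the points of $\varepsilon_1\mathbb Z^d$ within distance $\sqrt d\,\varepsilon_1$ of $X$, and $g(y)=\widehat\phi(\proj_Xy)$. For $n\ge2$, let $Y_n=\{y\in\varepsilon_n\mathbb Z^d:\|y\|\le3\sqrt d\,s_n\}$. With $p=x^{n-1}$, put
\[
g(y)=\widehat\phi(p)+\sum_{k=1}^d\frac{\mathbf e_k^\top y}{rs_n}\Big[\widehat\phi\big((1-s_n)p+s_nr\mathbf e_k\big)-\widehat\phi\big((1-s_n)p\big)\Big].
\]
Lemma~\ref{lem:grad} is applied with accuracy $\varepsilon_n$, and with $\zeta$ equal to $\kappa$ divided by the number of calls, which is $|Y_1|$ or $d+2$. Player $i$ knows the block $g_i(y)$.

\emph{Marking.} Write $z=x^{n-1}+y$. Player $i$ marks $y$ if
\begin{equation}\label{eq:mark}
\|z_i-\proj_{X_i}(z_i-g_i(y))\|\le C_1\varepsilon_n .
\end{equation}

\emph{Computation.} The players apply Theorem~\ref{thm:mpc}, with $\eta=\kappa$, to the following circuit. Each player supplies its marks, a uniform string of $d\log_2(1/\kappa)$ bits, and a uniform output mask. The circuit finds the first $y^n\in Y_n$ marked by all players, and takes $y^n=0$ if there is none. It reads the bitwise sum of the strings as a vector $\omega\in\{0,\dots,\kappa^{-1}-1\}^d$. For each $i$, it outputs a fixed-length binary code of the integer vector $y^n_i/\varepsilon_n+\omega_i$, added bitwise to the mask of $i$. Since $|Y_n|=O(\kappa^{-2d})$, the size of the circuit is polynomial in $1/\kappa$.

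\emph{Update.} Player $i$ removes its mask, draws $\omega'_i$ uniformly from $[0,1)^{m_i}$, and sets
\begin{equation}\label{eq:update}
\widetilde x^n_i=x^{n-1}_i+\varepsilon_n\big(y^n_i/\varepsilon_n+\omega_i+\omega'_i\big),\qquad x^n_i=\proj_{X_i}\widetilde x^n_i .
\end{equation}

\begin{algorithm}[h]
\caption{Concealed Distributed Learning (CDL)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a bramble $\B$, $\delta\in(0,1)$, and a small constant $c_0\leq1/2$. Set $\bar x=0$.
\FOR{epochs $K=1,2,\dots$}
\STATE Let $\kappa$ be the largest power of $1/2$ that is at most $c_0\delta K^{-4}$.
\STATE Make $2K+1$ runs of $K$ stages, with fresh randomness and calibration in every stage.
\STATE Each player $i$ takes the coordinatewise median of its $2K+1$ values of $x^K_i$, and projects it onto $X_i$ to obtain its strategy $\bar x_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mark}
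The constant $C_1$ can be chosen so that the following holds. Suppose that $n=1$ or $\|x^{n-1}-x^*\|\le\sqrt d\,s_{n-1}$. Then, with probability at least $1-\kappa$,
\[
\|x^{n-1}+y^n-x^*\|\le C\varepsilon_n .
\]
\end{lemma}

\begin{proof}
Assume that all calls of Lemma~\ref{lem:grad} succeed. For $y\in Y_n$, put $z=x^{n-1}+y$ and $\bar z=\proj_Xz$. We claim that
\begin{equation}\label{eq:model}
\|g(y)-\phi(\bar z)\|\le C(\varepsilon_n+\|z-\bar z\|).
\end{equation}
This is immediate for $n=1$. For $n\ge2$, we have $\|\bar z-p\|\le\|y\|\leq Cs_n$, and Taylor's formula gives
\[
g(y)=\phi(p)+\nabla\phi(p)y+O(\varepsilon_n+s_n^2),\qquad\phi(\bar z)=\phi(p)+\nabla\phi(p)(\bar z-p)+O(s_n^2).
\]
Since $s_n^2\le\varepsilon_n$, the claim follows.

Some $y\in Y_n$ has $\|z-x^*\|\le\sqrt d\,\varepsilon_n$. By \eqref{eq:model} and $x^*=\proj_X(x^*-\phi(x^*))$, all players mark this $y$ if $C_1$ is large enough.

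Conversely, let all players mark $y$. Then \eqref{eq:mark} gives $\|z-\bar z\|\le C\varepsilon_n$. Put $z^+=\proj_X(\bar z-\phi(\bar z))$ and $R=\bar z-z^+$. By \eqref{eq:mark} and \eqref{eq:model}, $\|R\|\le C\varepsilon_n$. The projection and the NE satisfy
\[
\langle\phi(\bar z)-R,\,x^*-z^+\rangle\ge0,\qquad\langle\phi(x^*),\,z^+-x^*\rangle\ge0 .
\]
Adding these inequalities, and using that $\phi$ is strongly monotone and Lipschitz, we get $\beta\|\bar z-x^*\|^2\le C\|R\|\,\|\bar z-x^*\|$. Hence $\|z-x^*\|\le C\varepsilon_n$.
\end{proof}

Let $\bar x(T)$ be the value of $\bar x$ after $T$ plays. All plays are counted, including those spent on computation.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, that $\B$ is a bramble, and that $\delta\in(0,1)$. If $c_0$ is small enough, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For each $H\in\B$, the law of the infinite view of $A=\N\setminus H$ is within $\delta/2$ of a law determined by $P_A$ and by the equilibrium actions of the members of $A$ and their neighbors. In particular, every $H\in\B$ is $\delta$-concealed.
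\item[(b)] The rule learns $\mathcal G$, and $\bar x(T)\to x^*$ almost surely. There is a constant $C_\delta$ such that, for all games in $\mathcal G$ and all $T\ge2$,
\[
\E\|\bar x(T)-x^*\|^2\le C_\delta\,T^{-2/3}\log^{12}T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $H\in\B\cup\{\N\}$. We compare a run with a \emph{reference run}, in which
\begin{equation}\label{eq:ref}
\widetilde x^n=x^*+s_nU^n,\qquad x^n=\proj_X\widetilde x^n,
\end{equation}
and the $U^n$ are independent and uniform on $[0,1)^d$. The view of $A$ in stage $n$ of the reference run is generated as follows.
\begin{enumerate}
\item Estimation and marking are performed from $x^{n-1}$ as in the algorithm.
\item The strings and masks of the members of $A$ are drawn uniformly.
\item For $i\in A$, the unmasked output and $\omega_i'$ are the integer and fractional parts of $(\widetilde x_i^n-x_i^{n-1})/\varepsilon_n$. For $i\in H$, the masked output is drawn uniformly.
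\item The view of the computation is drawn from the law in Theorem~\ref{thm:mpc}(b).
\end{enumerate}
During estimation, each player's actions depend only on its own block of $x^{n-1}$. Also, \eqref{eq:ref} acts block by block. Hence the law of the reference view depends only on the data listed in (a).

A stage depends on the past only through $x^{n-1}$, and the reference run always satisfies the hypothesis of Lemma~\ref{lem:mark}. Fix such an $x^{n-1}$ and consider a real stage. At a cost of $\kappa$ in distance, replace its computation by the law in Theorem~\ref{thm:mpc}. Condition on all estimation data, which determine $y^n$.

Since $H$ is nonempty, $\omega$ is uniform and independent of the strings and masks of $A$. The masked outputs of $H$ are uniform and independent of all these variables. By \eqref{eq:update}, $\widetilde x^n$ is therefore uniform on the cube
\[
x^{n-1}+y^n+[0,s_n)^d,
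\]
and, given $\widetilde x^n$, the rest of the view of $A$ is generated by items 2--4. On the event of Lemma~\ref{lem:mark}, this cube is a translate of $x^*+[0,s_n)^d$ by at most $C\varepsilon_n$. The two uniform laws are then within $C\varepsilon_n/s_n=C\kappa$.

So the joint law of $\widetilde x^n$ and the view of the stage is within $C\kappa$ of the reference law. Coupling the stages one after another, a run agrees with a reference run except with probability $CK\kappa$. Over all runs of all epochs, the distance is at most
\[
\sum_{K\ge1}(2K+1)\cdot CK\cdot c_0\delta K^{-4},
\]
which is at most $\delta/2$ for small $c_0$. The triangle inequality gives concealment.

(b) In this part constants may depend on $\delta$. By the coupling with $H=\N$, and for small $c_0$, a run of epoch $K$ satisfies
\begin{equation}\label{eq:good}
\|x^n-x^*\|\le\sqrt d\,s_n\qquad(1\le n\le K)
\end{equation}
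except with probability $K^{-3}$. The runs are independent. So at least $K+1$ of them satisfy \eqref{eq:good}, except with probability $2^{2K+1}K^{-3(K+1)}$, and in that case $\|\bar x-x^*\|\le ds_K$ at the end of the epoch. The Borel--Cantelli lemma gives almost sure convergence. Since $X$ is bounded and $\kappa$ is of order $K^{-4}$, at the end of epoch $K$ we have
\begin{equation}\label{eq:mse}
\E\|\bar x-x^*\|^2\le CK^{-8}4^{-K}.
\end{equation}

In epoch $K$, the first stages and the computations take $\exp(O(\log^2(K+1)))$ plays in total. The other estimation steps take $O(K\varepsilon_K^{-3}\kappa^{-1})=O(K^{29}8^K)$ plays. The epoch has at least $8^K$ plays. So if exactly $K\geq1$ epochs are complete after $T$ plays, then $8^K\le T\le CK^{29}8^K$. Substitution in \eqref{eq:mse} gives the bound $CK^{34/3}T^{-2/3}\le CT^{-2/3}\log^{12}T$. The first epoch is absorbed in $C_\delta$.

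Finally, under \eqref{eq:good}, every estimation play of a stage $n\ge2$ is within $C(s_n+\sqrt{\varepsilon_n})\le C\kappa$ of $x^*$. Its expected distance from $x^*$ is thus $O(K^{-3})$. Only $T^{o(1)}$ of the first $T$ plays are of another kind. Hence the rule learns $\mathcal G$.
\end{proof}

\begin{remark}
For a single decision maker with a strongly convex cost and bounded third derivatives, the minimax mean squared error has order $T^{-2/3}$~\cite{pt}. Concealment therefore loses nothing in the exponent.
\end{remark}

\section{Impossibility Results}\label{sec:IR}
We now show that neither the bramble condition nor the noise can be dropped. Both proofs use an observer to whom two parts of the game remain independent. This product structure is the basic tool in the theory of private two-party protocols~\cite{kush}. The next lemma shows that such an observer cannot learn the NE without learning the slope of a best response exactly.

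Fix $g\ge0$, $g'>0$, and a sufficiently small $\epsilon>0$. For $\theta=(a_1,b_1,a_2,b_2)$ with $|b_1|,|b_2|\le\epsilon$, let $q=(q_1,q_2)$ be the solution of
\begin{equation}\label{eq:two}
q_1=a_1+b_1(gq_1+g'q_2),\qquad q_2=a_2+b_2(g'q_1+gq_2).
\end{equation}

\begin{lemma}\label{lem:slope}
Let $W$ be an observation with law $Q_\theta$. Suppose that
\begin{enumerate}
\item[(i)] under every prior that makes $(a_1,b_1)$ and $(a_2,b_2)$ independent, they are also independent given $W$;
\item[(ii)] under the uniform prior on $[-\epsilon,\epsilon]^4$, $q$ is almost surely a function of $W$.
\end{enumerate}
Then there are $\theta,\theta'\in[-\epsilon,\epsilon]^4$ that have the same $q$ and differ in only one of the two pairs, such that $Q_\theta$ and $Q_{\theta'}$ are at distance at least $1/2$.
\end{lemma}

\begin{proof}
Use the coordinates $(q,b_1,b_2)$. By \eqref{eq:two}, $a_k$ is a function of $(q,b_k)$. In these coordinates, the uniform prior has density proportional to
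\[
D(b_1,b_2)\,\mathbf 1\{|a_1|\le\epsilon\}\,\mathbf 1\{|a_2|\le\epsilon\},\qquad D(b_1,b_2)=(1-gb_1)(1-gb_2)-g'^2b_1b_2>0 .
\]
Consider a second prior under which $q,b_1,b_2$ are independent and uniform, with $q$ ranging over a square that contains all its former values. Given $q$, the two pairs are independent under this prior. By (i), $b_1$ and $b_2$ are then independent given $(q,W)$. By Bayes' formula, their conditional law given $(q,W)$ under the original prior is $D\cdot(\nu_1\otimes\nu_2)$ for some finite measures $\nu_1,\nu_2$.

By (ii), this is also their conditional law given $W$ alone. By (i), it is a product $\mu_1\otimes\mu_2$. Hence $D$ is a function of $b_1$ times a function of $b_2$, almost everywhere for $\mu_1\otimes\mu_2$. On the other hand,
\[
D(b_1,b_2)D(b_1',b_2')-D(b_1,b_2')D(b_1',b_2)=-g'^2(b_1-b_1')(b_2-b_2').
\]
For independent draws $b_k,b_k'$ from $\mu_k$, the left side vanishes almost surely. So, for almost every $W$, one of $\mu_1,\mu_2$ is a point mass. For one of the indices, say $1$, there is thus a function $\widehat b$ with $\Prob(\widehat b(W)=b_1)\ge1/2$.

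Given $(q,b_2)$, draw $b_1'$ from the conditional law of $b_1$, independently of $(b_1,W)$. Let $\theta'$ have coordinates $(q,b_1',b_2)$. It has the same second pair as $\theta$. The conditional law has no atoms, so $\Prob(\widehat b(W)=b_1')=0$. Since $(\theta,\theta')$ is exchangeable,
\[
\E\big[Q_\theta(\widehat b=b_1)-Q_{\theta'}(\widehat b=b_1)\big]\ge1/2 .
\]
Some pair $(\theta,\theta')$ attains this bound.
\end{proof}

\begin{theorem}\label{thm:converse}
For every $X$ and $\Gamma$, there are constants $L,\beta,\alpha,\lambda$ for which the following holds. If $\B$ is not a bramble and $\delta<1/2$, then no rule that learns $\mathcal G$ can $\delta$-conceal all groups of $\B$.
\end{theorem}

\begin{proof}
Since $\B$ is not a bramble, there are disjoint nonempty sets $U,V$, with no edge between them, such that either $U,V\in\B$ or $U\cup V\in\B$. Put $A=\N\setminus(U\cup V)$. Take a shortest path $p_0,p_1,\dots,p_{k+1}$ from $U$ to $V$. Then $k\ge1$ and $p_1,\dots,p_k\in A$.

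\emph{The games.} Let $z_l$ denote the first coordinate of $x_l$. At each play, player $l$ is matched with a uniformly random neighbor $J$ and observes
\[
F_l=\tfrac12\|x_l\|^2-\bar a_lz_l+\deg(l)\,(1-B_{lJ}z_l)\,z_J+C_0J+\xi,
\]
where $\xi$ is uniform on $[-1,1]$ and all draws are independent. Fix $b\in(0,1/(4N)]$ with $b\max_X\|x\|\le1/2$, and let $\epsilon\le b$ be small. Set
\[
(\bar a_{p_0},B_{p_0p_1})=(a_1,b_1),\qquad(\bar a_{p_{k+1}},B_{p_{k+1}p_k})=(a_2,b_2),\qquad B_{p_lp_{l\pm1}}=b\quad(1\le l\le k).
\]
All other coefficients are zero. Choose $C_0$ so large that, for $l\in A$, the value of $F_l$ determines $J$.

For $\theta\in[-\epsilon,\epsilon]^4$, these games satisfy both assumptions with common constants. Indeed, $\|B\|\le1/4$ gives strong monotonicity. The laws $P_l(x)$ are Lipschitz in $x$ for the total variation distance. At $z_l=0$, the cost $f_l$ has slope one in the first coordinate of each neighbor. There are finitely many possible paths, so the constants can be chosen independently of $\B$.

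For small $\epsilon$, the NE is interior. Its first coordinates solve $z=\bar a+Bz$, and its other coordinates vanish. Put $q=(z^*_{p_0},z^*_{p_{k+1}})$. The equations of $p_1,\dots,p_k$ determine their actions from $q$, so $q$ determines the NE. In particular,
\[
z^*_{p_1}=gq_1+g'q_2,\qquad z^*_{p_k}=g'q_1+gq_2,
\]
where $g,g'>0$ by the Neumann series and the symmetry of the path. So $q$ solves \eqref{eq:two}.

\emph{The observer.} Let $W$ be the view of $A$. Let $\Theta_U$ collect the parameters, random numbers and noise variables of the players in $U$, and define $\Theta_V$ likewise. No edge joins $U$ to $V$. So the actions of $U$ are functions of $\Theta_U$ and the earlier actions of $A$, and similarly for $V$.

The conditional density of an observation of $l\in A$ involves the actions of $l$ and of a single neighbor, which the observation identifies. Thus the likelihood of any finite part of $W$ is a function of $\Theta_U$ times a function of $\Theta_V$. An independent prior therefore has a product posterior at every finite time. By martingale convergence, the same holds given all of $W$. This is condition (i).

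When player $p_1$ is matched with $p_0$, it subtracts the known terms from its observation and divides by $1-bz_{p_1}\ge1/2$. Otherwise it records $0$. This gives a bounded, conditionally unbiased estimate of $z_{p_0}(t)$. The errors are martingale differences and the rule learns, so the averages of these estimates converge in probability to $q_1$. In the same way $p_k$ recovers $q_2$. This is condition (ii).

Lemma~\ref{lem:slope} now gives two games with the same NE that differ only in the cost of $p_0$, or only in the cost of $p_{k+1}$, and whose laws of $W$ are at distance at least $1/2$. That player belongs to a group $H\in\B$ that is disjoint from $A$. This group is not $\delta$-concealed.
\end{proof}

\begin{corollary}\label{cor}
Let $1\le k\le N-1$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all constants in the assumptions and all $\delta>0$, some rule learns $\mathcal G$ and $\delta$-conceals the complement of every coalition of at most $k$ players.
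\item[(b)] Deleting at most $k$ vertices never disconnects $\Gamma$.
\end{enumerate}
In particular, if $\Gamma$ is complete, one rule conceals all groups.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:converse}, (a) holds exactly when the groups of size at least $N-k$ form a bramble. This requires (b). Conversely, under (b) each such group is connected. The union of two such groups is also connected, so they intersect or are joined by an edge.
\end{proof}

\begin{proposition}\label{prop:noiseless}
Let $N=2$ and $\delta<1/2$. There is a class of quadratic games with exact observations $F_i=f_i$, satisfying all assumptions except Assumption~\ref{A2}(b), such that no rule that learns the class can $\delta$-conceal both $\{1\}$ and $\{2\}$.
\end{proposition}

\begin{proof}
Let $f_l=\frac12\|x_l\|^2-a_lz_l+(1-b_lz_l)z_{3-l}$ for $l=1,2$, with $\theta\in[-\epsilon,\epsilon]^4$ and $z_l$ as above. The NE solves \eqref{eq:two} with $g=0$ and $g'=1$. Let $W$ be the sequence of the first coordinates of all plays. Each entry of $W$ is a function of the earlier entries and of one player's parameters and random numbers. Revealing such an entry preserves the conditional independence of the two players' data. Condition (i) follows by induction and martingale convergence. Condition (ii) holds because the rule learns.

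Lemma~\ref{lem:slope} gives two games with the same NE that differ in one player's cost, and whose laws of $W$ are at distance at least $1/2$. The other player $l$ has the same cost in both games. Since $1-b_lz_l>0$, it recovers $W$ from its view by the same formula in both.
\end{proof}

\section{Conclusions}\label{sec:con}
In stochastic strongly monotone games, learning without information exchange can be achieved in a statistical sense: the players reach the NE and learn almost nothing else about one another. The families of groups that can be protected together are exactly the brambles of the interaction graph. The protection comes from the noise in the cost observations, and it leaves the exponent of the convergence rate unchanged.

The result establishes what is possible, and the rule is not meant for direct use. Its constants grow very quickly with the dimension and the number of players. It needs player labels, a common count of plays, and knowledge of the graph and of the constants in the assumptions. Our proofs do not cover noise that is correlated across players, or players who deviate from the rule in order to extract information. These two cases remain open.

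\end{document}
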